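# Nearly Tight Smoothed Bounds for k-Means with Mahalanobis Distances, and Exponentially Long Runs on Gaussian Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of the k-means method is commonly explained by smoothed analysis. Consider $n$ points in $[0,1]^d$, $d\le n$, perturbed by Gaussian noise of standard deviation $\sigma\le1$, and a Mahalanobis distance with condition number $\kappa$. Manthey and Röglin bounded the expected number of iterations by $\kappa\cdot\mathrm{poly}(n^{\sqrt k},1/\sigma)$, even if the initial centers are chosen in the worst way after the perturbation. We study how far this bound can be improved in the same model.

We show that $\kappa$ cannot be replaced by $\kappa^{1-\varepsilon}$. We also show that, with high probability, $(n/\sigma)^{O(\sqrt k\log 2d)}$ iterations suffice regardless of $\kappa$. For $k$ between a constant and a small power of $n$, we construct instances that need $2^{\Omega(\sqrt{k\log n})}$ iterations even for $\sigma=1$. In this range, $\sqrt k$ is thus the right exponent up to logarithmic factors. Finally, for large $k$, no adversary is needed to place the points: with $k=\lfloor n/2\rfloor$, ordinary Euclidean k-means has runs of length $2^{n^{\Omega(1)}}$ on independent samples from one Gaussian with geometrically decaying spectrum.

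## 1 Introduction

The k-means method alternates between assigning points to their nearest centers and moving the centers to the means of their clusters. It usually stops quickly, but Arthur and Vassilvitskii [2] constructed instances with superpolynomially many iterations, and Vattani [11] obtained $2^{\Omega(n)}$ iterations in the plane.

These instances do not survive noise. For squared Euclidean distances and Gaussian perturbations, Arthur and Vassilvitskii [3] proved a bound of $\mathrm{poly}(n^k,1/\sigma)$, and Arthur, Manthey, and Röglin [1] proved a polynomial bound. Manthey and Röglin [9] extended the smoothed analysis to Bregman divergences. Their simplest examples are the Mahalanobis distances $(x-c)^TA(x-c)$, which arise whenever features are rescaled. For these they obtain [9, Theorem 5.4]

$$\kappa\cdot\mathrm{poly}\bigl(n^{\sqrt k},1/\sigma\bigr),\tag{1}$$

where $\kappa$, their $\lambda_{\max}$, is the condition number of $A$.

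They also show that all Mahalanobis distances have the same worst-case behavior [9, Lemma 6.2]. In view of the polynomial bound for $A=I$, one might therefore expect both $\kappa$ and $\sqrt k$ to be artifacts of the proof. We show that the exponent of $\kappa$ in (1) is optimal, and that the best bound independent of $A$ has exponent $\sqrt k$ up to logarithmic factors. For large $k$, an almost linear dependence on $\kappa$ occurs even on unstructured Gaussian data.

Section 2 fixes the model, and Section 3 describes the results and the ideas that we borrow. Section 4 contains the generic construction, which we apply in Section 5. The upper bound is proved in Section 6, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 k-Means with Mahalanobis Distances

Let $A$ be symmetric and positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $\kappa=\lambda_1/\lambda_d$. We write $\langle x,y\rangle=x^TAy$ and $\|x\|_A^2=\langle x,x\rangle$, while $x\cdot y$ and $\|x\|$ are Euclidean. The center $c$ nearest to $x$ is the one with the largest *score*

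$$S(x,c)=\langle x,c\rangle-\tfrac12\|c\|_A^2.$$

An iteration assigns every point to a nearest center and then moves every center to the center of mass $\mathrm{cm}(\mathcal C_i)$ of its cluster. Empty clusters are removed, as in [1].

The *drop* $\Delta$ of an iteration is the decrease of the potential $\sum_i\sum_{x\in\mathcal C_i}\|x-c_i\|_A^2$. Every center moves by at most $\sqrt\Delta$ in the norm $\|\cdot\|_A$, and reassigning a point increases its score by at most $\Delta$.

### 2.2 Perturbation Model

An adversary chooses $A$ and $n$ points in $[0,1]^d$, where $d,k\le n$. Every coordinate is then perturbed by an independent Gaussian of standard deviation $\sigma\le1$. Let $T$ be the maximum number of iterations on the perturbed points over all choices of $k$ initial centers. This is the quantity whose expectation is bounded in [1, 9]. In particular, **the initial centers may depend on the perturbed points**, and our lower bounds use this freedom.

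"With high probability" means with probability $1-o(1)$ as $n\to\infty$. We always assume that $n$ is sufficiently large.

## 3 Our Contributions

### 3.1 Lower Bounds

**Results.** Fix $\varepsilon>0$, and let $c>0$ be small enough. Our first result concerns independent standard Gaussian points, that is, an adversary who puts every point at the origin. Let $k\le n/2$ and $d\le n^c$. For *every* matrix whose eigenvalues need at least $C(n/k)^2\log n$ steps to halve, we show that $T\ge(\kappa/n^2)^{1-\varepsilon}$ with high probability (Theorem 5.1). This yields runs of length $2^{n^{\Omega(1)}}$ for Euclidean k-means on samples from a single Gaussian (Corollary 5.2).

Our second result concerns $1/c\le k\le n^c$ and any $\sigma\le1$. Here we choose both the matrix and the unperturbed points. We obtain $T\ge2^{\Omega(\sqrt{k\log n})}$, and $T\ge n^{\Omega(k)}$ if $k\le\log n/\log\log n$ (Theorem 5.3). The same instances show that (1) is false with $\kappa^{1-\varepsilon}$ in place of $\kappa$ (Corollary 5.4).

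**Main Idea and Technical Difficulties.** We spread the digits of a counter over eigendirections of decreasing weight. The noise in the heavy directions is then exponentially larger than the small digits. However, a direction does not affect the choice between two centers that agree in it. We therefore represent each point of the counter by a group of data points whose noise in the heavy directions sums to almost zero. The initial centers select these groups.

The points that are not selected must rest in other clusters for the entire run. This is easy if $k$ is large. For small $k$, we design clusters that can hold the leftovers of many selections at once.

Heavy stationary points and gadgets that restart smaller gadgets appear in [2, 11]. Long transients of symmetric threshold networks go back to Goles and Olivos [7]. Michel and Scott [10] used random subset sums [8] to obtain a superpolynomial smoothed lower bound for 3-FLIP, where the moves can be chosen along the run. Our Lemma 4.1 is a variant of the second-moment arguments for multidimensional subset sums in [4, 6].

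### 3.2 Upper Bound

For every $A$, we prove that $T\le(n/\sigma)^{O(\sqrt k\log2d)}$ with high probability (Theorem 6.6). Unlike (1), this is not a bound on the expectation. For $1/c\le k\le n^c$ and $\sigma\ge1/\mathrm{poly}(n)$, the worst high-probability value of $\log T$ thus lies between $\Omega(\sqrt{k\log n})$ and $O(\sqrt k\log^2n)$.

We show that the distances between simultaneous centers occupy only $O(\sqrt k\log 2d)$ scales, and that each scale costs a polynomial factor. The proof adapts separated point sets from [3], the threshold of $\sqrt k$ active clusters from [9], and approximate centers from [1].

## 4 A Generic Construction

Fix $\varepsilon\in(0,\frac12]$. Choose an integer $N\ge2$ such that $L=3N$ and $\rho=1/(10^4L)$ satisfy $N\ge\rho^{-(1-\varepsilon)}$. In Sections 4 and 5, hidden constants may depend on $\varepsilon$.

### 4.1 A Property of Gaussian Lists

**Lemma 4.1.** *Let $P$ be a large integer, $K=P^6$, $2\le R\le P^2$, and $h\le R$. Let $\zeta_{l,a}\in\mathbb R^h$, for $l\in[R]$ and $a\in[K]$, be independent standard Gaussian vectors. For every selection $\mathbf a\in[K]^R$, fix a box $B_{\mathbf a}\subseteq[-1/P,1/P]^h$. Assume that all boxes have the same volume $V\ge P^{-4R}$. Then, with probability $1-O(P^{-2})$, some selection satisfies $\sum_l\zeta_{l,a_l}\in B_{\mathbf a}$.*

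*Proof.* Let $X$ count these selections, and let $\mu=K^RV(2\pi R)^{-h/2}\ge(P/3)^R$. Then $(1-P^{-2})\mu\le\mathrm E[X]\le\mu$. If two selections agree in $u<R$ lists, the joint density of their sums is at most $(2\pi R)^{-h}$ times

$$\Bigl(1-\frac{u^2}{R^2}\Bigr)^{-h/2}\le\Bigl(\frac R{R-u}\Bigr)^{R-u}\Bigl(\frac R{R-u}\Bigr)^u\le(3R)^u.$$

At most $\binom RuK^{R-u}$ selections agree with a given one in $u$ lists. Hence $\mathrm E[X^2]\le\mu+\mu^2(1+3R/K)^R=\mu^2(1+O(P^{-2}))$, and Chebyshev's inequality applies. □

### 4.2 A Counter

The counter has $m$ *levels*. Level $j$ has bits $x_{j,1},\dots,x_{j,L}$, and we put

$$z_j=\sum_{r=1}^Lx_{j,r},\qquad u_j=\sum_{i=1}^N(x_{j,3i-2}-x_{j,3i}),\qquad y_j=\sum_{i=1}^Nx_{j,3i-1}.$$

We use the constants $x_{j,0}=u_0=x_{m+1,L}=1$ and $x_{j,L+1}=y_0=z_{m+1}=0$. With $\psi(a,b)=a^2+ab+b^2$, let

$$Q(x)=\sum_{j=1}^m\frac{\rho^j}2\sum_{r=0}^L(x_{j,r}+x_{j,r+1})^2+\sum_{j=0}^m\rho^j\Bigl(\psi\bigl(\tfrac{u_j}5,25\rho z_{j+1}\bigr)+\psi(\rho y_j,\rho x_{j+1,L})\Bigr).$$

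Let $\theta_r=6+1250\rho(r-1)+\rho^2(2i-\frac32)$ if $r=3i-1$, and $\theta_r=5.5$ otherwise. In one *step*, all bits are updated simultaneously. The bit $x_{j,r}$ becomes 1 if

$$\varphi_{j,r}=\rho^{-j}\,\partial Q/\partial x_{j,r}-\theta_r$$

is positive, and it becomes 0 otherwise.

**Lemma 4.2.** *Started from $x=0$, the counter makes at least $N^m$ steps before reaching a fixed point. At all times, $|\varphi_{j,r}|\ge\rho^2/2$ for all bits.*

*Proof.* We maintain that every level consists of $z_j$ ones followed by zeros. Then $u_j=0$ if $3\mid z_j$, and $u_j=1$ otherwise. Differentiating gives

$$\varphi_{j,r}=x_{j,r-1}+2x_{j,r}+x_{j,r+1}+5u_{j-1}-\theta_r+e_{j,r}.$$

For $r\equiv2\pmod3$, we have $e_{j,r}=1250\rho z_j+\rho^2(2y_j+x_{j+1,L})$. For the other $r$, we have $e_{j,r}=1250\rho z_j\pm(\frac2{25}u_j+5\rho z_{j+1})$, plus $\rho(y_{j-1}+2x_{j,L})$ if $r=L$. Thus $|e_{j,r}|\le\frac14$, and also $5.5\le\theta_r\le6.2$.

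If $u_{j-1}=0$, then $\varphi_{j,r}\le-1$ for all $r$, and level $j$ is reset to zero. Now let $u_{j-1}=1$. Then $\varphi_{j,r}\ge1$ for $r\le z_j$, and $\varphi_{j,r}\le-\frac14$ for $r\ge z_j+2$. For $r=z_j+1$, we have $\varphi_{j,r}=\rho^2(x_{j+1,L}-\frac12)$ if $r\equiv2\pmod 3$, and $\varphi_{j,r}\ge\frac14$ otherwise. This proves the invariant and the margin.

As long as $u_{j-1}=1$, level $j$ therefore advances by one bit per step, except that at $z_j\equiv1\pmod3$ it waits for $x_{j+1,L}=1$. When it arrives at such a value, level $j+1$ has just been reset. The time $t_j$ to advance from $0$ to $L$ thus satisfies $t_j=N(t_{j+1}+3)$ with $t_{m+1}=0$. Hence $t_1\ge N^m$. □

### 4.3 The Skeleton

Let $m=gH$, $\Lambda=\rho^{-g}$, and $\omega_f=\Lambda^{-f}$. The bits of level $j$ belong to *floor* $\lfloor(j-1)/g\rfloor\in\{0,\dots,H-1\}$. Coordinates also have floors: $A$ is diagonal, and a coordinate on floor $f$ has weight $\omega_f$.

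Take the homogeneous quadratic part of $Q$, and replace $\psi(a,b)$ by $(a+b)^2$ in the terms with $g\mid j$. This doubles exactly the products of bits from different floors. Since $\psi(a,b)=(a+b/2)^2+\frac34b^2$, the result is a sum of terms $\rho^j\ell(x)^2$ with linear forms $\ell$.

Give each such term its own coordinate on floor $\lfloor j/g\rfloor$. For a bit $p$, let the entry of $v_p$ in this coordinate be $(\rho^j/\omega_{\lfloor j/g\rfloor})^{1/2}$ times the coefficient of $x_p$ in $\ell$. If $p$ is on floor $f$, then $v_p$ has $O(1)$ nonzero entries. They lie in $[-1,1]$ and on floors $f$ and $f+1$. Moreover,

$$\frac{\partial^2Q}{\partial x_p\partial x_q}=\begin{cases}2\langle v_p,v_q\rangle&\text{if $p$ and $q$ are on the same floor,}\\ \langle v_p,v_q\rangle&\text{otherwise.}\end{cases}\tag{2}$$

We use clusters $\mathcal C_0,\dots,\mathcal C_H$. A bit $p$ of floor $f$ lies in $\mathcal C_f$ if $x_p=1$, and in $\mathcal C_{f+1}$ otherwise. Put $\tilde v_p=(-1)^fv_p$ and $W_i=\sum_{q\in\mathcal C_i}\tilde v_q$. By (2), if $p$ is on level $j$, then

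$$\langle\tilde v_p,W_f-W_{f+1}\rangle=\rho^j\varphi_p-\beta_p,\tag{3}$$

where $\beta_p=O(g\omega_f)$ does not depend on the state.

Add a coordinate with unit vector $e_i$ on each floor $i=0,\dots,H$, and let $\alpha=\Lambda^{-2}$ and $M=\Lambda^7$. The *skeleton* consists of $M$ copies of each *anchor* $a_i=\alpha e_i$, which belong to $\mathcal C_i$, and one point

$$\hat p=\tilde v_p+t_pe_f+\alpha e_{f+1}$$

for each bit $p$ of floor $f$. Here $t_p$ is defined by $S(\hat p,a_f)=S(\hat p,a_{f+1})+\beta_p/M$. For large $g$, we have $t_p\in[0,\alpha]$. Each floor has $O(g)$ coordinates.

**Lemma 4.3.** *Let $g$ be at least a sufficiently large constant. Let $c_0,\dots,c_H$ be the centers of mass in a state reached by the counter.*

1. *The center $c_i$ is supported on floors $i-1$, $i$, and $i+1$.*
2. *If $y$ is $a_i$ or a bit of floor $i-1$ or $i$, then $S(y,c_i)\ge\Lambda^{-6}\omega_i$. For all other skeleton points $y$, and for $y=0$, we have $S(y,c_i)\le-\Lambda^{-6}\omega_i$.*
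3. *For a bit $p$ of floor $f$, the difference $S(\hat p,c_f)-S(\hat p,c_{f+1})$ has the sign of $\varphi_p$ and absolute value at least $\Lambda^{-9}\omega_f$.*

*Consequently, k-means simulates the counter for at least $N^{gH}\ge\Lambda^{(1-\varepsilon)H}$ iterations, even if every score $S(\cdot,c_i)$ is distorted by up to $\Lambda^{-10}\omega_i$.*

*Proof.* The vector $c_i-a_i=\sum_{q\in\mathcal C_i}(\hat q-a_i)/(M+O(g))$ has the support stated in item 1 and norm $O(g/M)$. We have

$$S(y,c_i)=S(y,a_i)+\langle y-a_i,c_i-a_i\rangle-\tfrac12\|c_i-a_i\|_A^2.\tag{4}$$

The last two terms are $O(g\Lambda^{-6}\omega_i)$. The first is at least $\Lambda^{-5}\omega_i/3$ for the points named first in item 2, and it equals $-\Lambda^{-4}\omega_i/2$ for the others. Since $g=O(\log\Lambda)$, item 2 follows.

For $i\in\{f,f+1\}$, equation (4) gives

$$S(\hat p,c_i)=S(\hat p,a_i)+\frac{\langle\tilde v_p,W_i\rangle+O(g\alpha^2+g^2/M)\,\omega_{f-1}}M.$$

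By (3), the difference in item 3 is $(\rho^j\varphi_p+O(g\Lambda^{-3}\omega_f))/M$. By Lemma 4.2, $|\rho^j\varphi_p|\ge\omega_{f+1}\rho^2/2\ge2\Lambda^{-2}\omega_f$. □

## 5 Applying the Construction

### 5.1 Gaussian Samples

**Theorem 5.1.** *For every $\varepsilon\in(0,\frac12]$, there are $c,C>0$ with the following property. Let $k\le n/2$, and let $s$ and $d$ be integers with $C(n/k)^2\log n\le s<d\le n^c$. Assume that $\lambda_{i+s}\ge\lambda_i/2$ for all $i\le d-s$. Then, on $n$ independent standard Gaussian points, $T\ge(\kappa/n^2)^{1-\varepsilon}$ with high probability.*

*Proof.* We may assume that $A$ is diagonal, $\lambda_1=n$, and $\kappa>n^2$. Let $g$ be a large constant, so that $\Lambda$ and $M$ are constants. Let $H$ be maximal with $\omega_H>\lambda_d$. Then $\Lambda^H\ge\kappa/n^2$. Since $\kappa\le2^d$, we also have $H\le d$ and $\omega_H\ge2^{-d}$.

For $0\le f\le H$, the interval $[\omega_f,2\omega_f)$ contains at least $s$ eigenvalues, namely those following the last eigenvalue that is at least $2\omega_f$. We use some of their coordinates for floor $f$ of the skeleton. We rescale these coordinates so that they have weight exactly $\omega_f$. Their standard deviations then lie in $[1,\sqrt2]$.

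*Selecting groups.* Let $P=\lceil n^{2c}\rceil$, $\tau=\Lambda^{-12}$, and $\Gamma=10\sqrt{\ln P}/\tau$. The skeleton has at most $P$ points, counted with multiplicity. Reserve $\lfloor n/P\rfloor$ sample points for each of them.

A sample point *matches* a skeleton point $y$ if it is within $\tau\Gamma$ of $\Gamma y$ in each of the $O(1)$ coordinates in the support of $y$. This has probability at least $\exp(-O(\Gamma^2))=P^{-O(1)}$, where the exponent does not depend on $c$. For small $c$, every $y$ therefore has $P^8$ matches with high probability. Arrange the first $P^8$ of them in $P^2$ lists of length $P^6$.

Their coordinates outside the support of $y$ are still independent Gaussians. With high probability, all of these are at most $\tau\Gamma$ in absolute value. By Lemma 4.1, with high probability we can also select, for every $y$, one point per list such that the selected points have mean in $[-2^{-P},2^{-P}]$ in each of these coordinates. The selected points form the *group* of $y$.

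Replace every skeleton point by its group, and let $\tilde c_i$ be the resulting centers. In the $O(g)$ skeleton coordinates of floors $i-1$, $i$, and $i+1$, the center $\tilde c_i$ is within $\tau\Gamma$ of $\Gamma c_i$. All its other coordinates lie in $[-2^{-P},2^{-P}]$. For $x$ in the group of $y$, we obtain

$$\bigl|\Gamma^{-2}S(x,\tilde c_i)-S(y,c_i)\bigr|\le O(g\tau\omega_{i-1})+n^32^{-P}\le\Lambda^{-10}\omega_i.$$

With high probability, all coordinates of the sample are $O(\sqrt{\log n})$. Hence $S(x,\tilde c_i)=O(\log n)$ for every sample point $x$.

*The remaining points.* Let $q=\lceil2n/k\rceil$ and $t=\operatorname{tr}A\ge s\lambda_1/2$, taken before the rescaling. For independent standard Gaussians $x,x'$ and $\delta\le1$, Bernstein's inequality [12] says that each of $|\langle x,x'\rangle|$ and $|\|x\|_A^2-t|$ exceeds $\delta t$ with probability at most $2\exp(-\Omega(\delta^2t/\lambda_1))$. For large $C$, with high probability both are therefore at most $t/(10q)$ for all distinct sample points.

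The hypotheses imply $k\ge n^{1-c}$, and the groups contain at most $P^3$ points. So we can partition the remaining points into $k-H-1$ nonempty clusters of size at most $q$. Consider one of them, with size $z$ and center $b$. For its members $x$, we have $\langle x,b\rangle\in[0.8,1.2]\,t/z$. By averaging, the same holds for $\|b\|_A^2$. For all other sample points, $\langle x,b\rangle\le0.1\,t/z$.

Thus members have score at least $t/(5q)=\Omega(n)$ for this cluster, and all other points have negative score. If we start from the centers of mass for the state $x=0$, these clusters never change, and the groups follow Lemma 4.3. □

The map $x\mapsto A^{1/2}x$ turns this setting into Euclidean k-means on samples from $\mathcal N(0,A)$.

**Corollary 5.2.** *Let $c>0$ be small enough, $d=\lfloor n^c\rfloor$, and $k=\lfloor n/2\rfloor$. Let $\Sigma$ have eigenvalues $2^{-i/\lceil\log^2n\rceil}$, $i\in[d]$. With high probability, Euclidean k-means has a run of length $2^{n^{\Omega(1)}}$ on $n$ independent samples from $\mathcal N(0,\Sigma)$.*

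### 5.2 Few Clusters

**Theorem 5.3.** *For every $\varepsilon\in(0,\frac12]$, there is a $c>0$ with the following property. For $1/c\le k\le n^c$ and $\sigma\in(0,1]$, there are $d\le n$, a matrix $A$, and $n$ points in $[0,1]^d$ such that, with high probability after the perturbation, both $T\ge(\kappa/n^4)^{1-\varepsilon}$ and*

$$T\ge\max\Bigl\{2^{c\sqrt{k\log n}},\;n^{c\min\{k,\ \log n/\log\log n\}}\Bigr\}.$$

Applying this with $\varepsilon/2$ and writing $T=T^{1-\varepsilon/2}T^{\varepsilon/2}$ gives the following consequence.

**Corollary 5.4.** *For every $\varepsilon\in(0,1)$, there is a $c>0$ such that, for every sufficiently large constant $k$ and $\sigma=1$, some instances satisfy $T\ge\kappa^{1-\varepsilon}n^{ck}$ with high probability. In particular, the exponent of $\kappa$ in (1) is optimal.*

To prove the theorem, let $P=\lfloor n^{1/1100}\rfloor$, $K=P^6$, and $Z=2P^7$, and assume $k\le P^{1/4}$. Let $g$ be minimal with $\Lambda\ge P^{20}$. Then $\Lambda\le P^{21}$ and $g=\Theta(\log n)$. We add coordinates to the skeleton, including a floor $-1$. Let $d_f$ be the total number of coordinates on floor $f$.

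**Depots.** A *depot* $B$ consists of two clusters $B^+$ and $B^-$. It has a floor $f(B)$, a private coordinate $e_B$ on this floor, and two anchors $\pm\gamma_Be_B$. A *type* is a skeleton point or a depot anchor. The floor of $a_i$ is $i$, and the floor of $\pm\gamma_Be_B$ is $f(B)$.

The depot holds $D_B\le P$ *lists*. Each list $l$ has a type $y_l$ of floor greater than $f(B)$, and a coordinate plane on floor $f(B)$. These planes are disjoint within a depot, and they avoid the skeleton coordinates and all private coordinates. Let $u_{l,1},\dots,u_{l,K}$ be unit vectors that form a regular $K$-gon in the plane of $l$. The list consists of the $K$ pairs of data points

$$y_l\pm(e_B+u_{l,a}),\qquad a\in[K].$$

Every type of floor $f$ gets $R_f=6E_f$ lists, where

$$E_f=\sum_{f'\le f-2}(f-f')\,d_{f'}.$$

In particular, types of floor at most 0 have no lists.

A *selection* keeps one pair $a_l$ from every list. The *group* of a type $y$ consists of the kept pairs of its lists and additional copies of $y$. We choose the number of copies so that the group has size $3P^2$ for a bit, $3P^2M$ for a skeleton anchor, and $Z-D_B(K-1)$ for an anchor of $B$. The mean of the group is exactly $y$.

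The cluster $B^\pm$ consists of the group of $\pm\gamma_Be_B$ and the list points of $B$ with sign $\pm$ that are not kept. It has size $Z$. Let $\chi$ be the root near 2 of

$$\chi-\frac{\chi^2}2-\frac{D_B}{2Z^2}=\frac{1+\cos(2\pi/K)}{2Z}.\tag{5}$$

We choose $\gamma_B\in[\chi,3]$ so that the $e_B$-coordinate of $\mathrm{cm}(B^+)$ equals $\chi$. The data points do not depend on the selection.

**Two layouts.** We reserve $k$ coordinates on floor $-1$ as private coordinates, and we arrange the depots in one of two ways.

* *First layout.* All depots are on floor $-1$ and share the same $\lfloor P/4\rfloor$ planes. There are $O(gH)$ skeleton types with $O(PH)$ lists each, so $O(gH^2)$ depots suffice. We can take $H=\lfloor c'\sqrt{k/\log n}\rfloor$.
* *Second layout.* There is one depot on each floor $f=0,\dots,H-1$, and it holds all lists of the types of floor $f+1$. Then $d_f\le O(g)\sum_{f'<f}(f+1-f')d_{f'}$, so $d_f\le k\cdot O(g)^{f+1}$ by induction. There are $3H+1$ clusters, and we can take $H=\lfloor c'\min\{k,\log n/\log\log n\}\rfloor$.

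We use the layout with the larger $H$. For a small constant $c'$, it has fewer than $k$ clusters, at most $P$ coordinates, at most $P$ types, and at most $\Lambda^8$ points, and $R_f\le P^2$ holds. We fill up to exactly $k$ clusters and $n$ points with *dummy* clusters of floor $-1$. Each consists of copies of a private unit vector. The floor of $\mathcal C_i$ is $i$.

**Lemma 5.5.** *For every selection, k-means started from the centers of mass for the state $x=0$ simulates the counter and leaves all depots and dummy clusters unchanged. This remains true if the scores of every cluster of floor $f$ are distorted by up to $\Lambda^{-10}\omega_f$.*

*Proof.* The center of $B^+$ vanishes on the floors $f'<f(B)$. On floor $f(B)$, it equals $\chi e_B-\sum_lu_{l,a_l}/Z$. Its remaining part has norm $O(1)$, as does every data point. In units of $\omega_{f(B)}$, and up to an error of $O(1/\Lambda)$, the scores for $B^+$ are therefore as follows.

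* By (5), the point $y_l+e_B+u_{l,a}$ has score $\bigl(\frac12(1+\cos\frac{2\pi}K)-u_{l,a}\cdot u_{l,a_l}\bigr)/Z$. This is at most $-2P^{-19}$ if $a=a_l$, and at least $2P^{-19}$ otherwise.
* Copies and list points of the type $\gamma_Be_B$ have score between 1 and 6.
* All other points have a nonpositive $e_B$-coordinate, and hence score at most $-1$.

The case of $B^-$ is symmetric. A dummy cluster has score $\omega_{-1}/2$ for its members and $-\omega_{-1}/2$ for all other points. The centers $c_i$ are those of the skeleton. So Lemma 4.3 describes their scores, with $y=0$ for points that do not have a skeleton type.

A list point of $B$ that is not kept thus has score at least $P^{-19}\omega_{f(B)}$ for its own cluster. Its other positive scores come from clusters that its type can belong to, and they are $O(\omega_{f(B)}/\Lambda)$. Dummy points and the groups of depot anchors have positive score only for their own clusters. The groups of skeleton types have negative scores for all depots and dummy clusters, so they follow Lemma 4.3. All these margins exceed the allowed distortions. □

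**Offsets.** Let $\tau=\Lambda^{-14}$. Consider a list $l$ whose type has floor $f$. To the point with sign $+$ in its pair $a$, we add an *offset* $\tau\zeta_{l,a}$. Here the $\zeta_{l,a}$ are independent standard Gaussian vectors on the floors $f'\le f-2$. For every depot $B$, we subtract the sum of all offsets in its lists from one copy of $\gamma_Be_B$.

**Lemma 5.6.** *Fix arbitrary noise of absolute value at most $\Lambda^{-24}$ in every coordinate of every point. With probability $1-O(1/P)$ over the offsets, all coordinates are displaced by at most $\Lambda^{-13}$, and there is a selection with the following property. In every state of the counter, the scores of each cluster of floor $i$ are distorted by at most $\frac12\Lambda^{-10}\omega_i$.*

*Proof.* With the stated probability, all entries of all $\zeta_{l,a}$ are at most $P$ in absolute value. This gives the first claim.

The *error* of a skeleton type is the total displacement of its group. The error of a depot anchor is the total displacement of its entire cluster $B^\pm$. We want the error of every type of floor $f$ to satisfy

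$$|\text{error}|\le\tau\Lambda^{f'-f}\quad\text{in every coordinate of every floor }f'\le f-2.\tag{6}$$

For $f\le0$, there is nothing to show. We treat the other types in order of decreasing $f$. The error of such a type is the sum of three terms:

* the sum $\tau\sum_l\zeta_{l,a_l}$ of the kept offsets in its own lists;
* noise, which depends on the selection and is at most $\Lambda^8\Lambda^{-24}=\tau\Lambda^{-2}$ per coordinate;
* a *carry*, which occurs only for the anchors $+\gamma_Be_B$ of the second layout, and equals minus the sum of the kept offsets of all types of floor $f+1$.

Once a type satisfies (6), its kept offsets sum to minus its carry, up to $2\tau\Lambda^{-2}$ in each coordinate of a floor $f'\le f-2$. Only one type per floor has a carry. By induction, all carries are therefore at most $2P\tau\Lambda^{-2}$ per coordinate.

Hence (6) asks for $\sum_l\zeta_{l,a_l}$ to lie in a box within $[-1/P,1/P]^h$, where $h\le R_f$. The box has volume at least $\Lambda^{-E_f}\ge P^{-4R_f}$. These vectors $\zeta_{l,a}$ are independent of everything used so far. Lemma 4.1 and a union bound over the types give (6).

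Now consider a cluster of floor $i$ whose center $b$ is displaced by $\delta$. Its total displacement is a sum of errors of types of floor $i-1$ or $i$, unless it is a dummy cluster. Using (6) on the floors $f'\le i-3$ and the bound $\Lambda^{-13}$ on the others, we get $\|A\delta\|_\infty\le\Lambda^{-11}\omega_i$. Also $\|Ab\|_\infty=O(\omega_{i-1})$. If a point $x$ is displaced by $\xi$, its score changes by

$$\langle\xi,b\rangle+\langle x+\xi-b-\delta/2,\delta\rangle=O(P\Lambda^{-11}\omega_i).\qquad\square$$

*Proof of Theorem 5.3.* When the offsets are bounded as in Lemma 5.6, all coordinates lie in $[-4,4]$. Map them to $[0,1]$ by $x\mapsto(x+4)/8$, and repeat every coordinate $\Lambda^{50}$ times. The dimension is then at most $P^{1051}\le n$. Let $U$ map each block of repeated coordinates to 8 times its average. We use the matrix

$$A^*=U^TAU+n^{-3}\omega_HI,$$

whose condition number is at most $n^4\Lambda^H$.

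Under $U$, the perturbation becomes Gaussian noise of standard deviation at most $8\Lambda^{-25}$. With high probability, it satisfies the hypothesis of Lemma 5.6. Also with high probability, the second summand of $A^*$ changes all squared distances by $O(n^{-2}\omega_H\log n)\le\frac12\Lambda^{-10}\omega_H$.

By averaging, there is a fixed choice of the offsets for which all conclusions hold with high probability over the perturbation. Lemma 5.5 now yields $T\ge\Lambda^{(1-\varepsilon)H}=n^{\Omega(H)}$, which implies both bounds. □

## 6 Upper Bound

After a rotation, $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. With high probability, all points have norm at most $n$, and we assume this from now on. Let $\pi_D$ be the projection onto the first $D$ coordinates, and let $D(s)=|\{i:\lambda_i\ge s\}|$.

Put $r=\lceil\sqrt k\rceil$ and $\nu=(n/\sigma)^{C_0}$ for a large constant $C_0$. We write poly for factors $(n/\sigma)^{O(1)}$ whose exponent does not depend on $C_0$, and $a\lesssim b$ for $a\le\mathrm{poly}\cdot b$.

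We discard the first iteration, the last iteration, and those in which a cluster vanishes. This leaves at most $k$ consecutive stretches, and only their iterations are considered below. Each lemma assumes the conclusions of the preceding ones.

### 6.1 Properties of Perturbed Point Sets

**Lemma 6.1.** *With high probability, the following holds for all $D\in[d]$.*

1. *Fewer than $3D$ of the points $\pi_Dx$ lie within distance $1/\nu$ of any hyperplane in $\mathbb R^D$.*
2. *If $a\ne0$ has at most $u$ nonzero entries, all of them integers in $[-2n,2n]$, then $\|\pi_D\sum_xa_xx\|\ge\nu^{-1-u/D}$.*

*Proof.* A net of $(\mathrm{poly}\cdot\nu)^{2D}$ hyperplanes approximates every relevant hyperplane to within $1/\nu$ on the ball of radius $n$. A fixed hyperplane has $3D$ points within distance $2/\nu$ with probability at most $(\mathrm{poly}/\nu)^{3D}$. For item 2, there are $\mathrm{poly}^u$ vectors, and each fails with probability at most $\nu^{-u}(\sigma\nu)^{-D}$. Union bounds complete the proof. □

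Item 2 with $D=1$ shows that distinct nonempty sets $Y,Y'$ of data points satisfy

$$\|\mathrm{cm}(Y)-\mathrm{cm}(Y')\|_A^2\ge\lambda_1\nu^{-2n-3}.\tag{7}$$

**Lemma 6.2.** *The centers at the start of an iteration with drop $\Delta$ satisfy $\|A(c_i-c_j)\|\le\nu^{11}(\|c_i-c_j\|_A^2+\Delta)$.*

*Proof.* Let $w=A(c_i-c_j)$ and $s=\|c_i-c_j\|_A^2+\Delta$, and suppose $\|w\|>\nu^{11}s$. Let $c_i',c_j'$ be the new centers. The affine function $h=S(\cdot,c_i)-S(\cdot,c_j)$ has gradient $w$. On the new cluster $i$, it is nonnegative with mean $h(c_i')\le s$. By symmetry, $|h|\le ns$ on both new clusters.

Let $D=D(\|w\|/\nu^2)\ge1$. The part of $w$ beyond coordinate $D$ has norm $\lesssim\|w\|/\nu^2$. So the projections of both clusters lie within $1/\nu$ of a hyperplane. By Lemma 6.1, the two clusters together have fewer than $3D$ points, and thus $\|\pi_D(c_i'-c_j')\|\gtrsim\nu^{-4}$. It follows that $\|c_i'-c_j'\|_A^2\gtrsim\|w\|\nu^{-10}>\nu s$. But this quantity is at most $5s$. □

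Assign the points to the nearest of at most $k$ centers of norm at most $n$, and then merge some clusters. We call the resulting partition *$D$-simple* if centers in different parts satisfy

$$\|c_i-c_j\|_A^2\ge\nu\max\{\lambda_{D+1},\lambda_1\nu^{-3n}\},$$

where $\lambda_{d+1}=0$. Pairs $(Y,Y')$ of nonempty point sets are called *independent* if their vectors $\mathbf 1_Y/|Y|-\mathbf 1_{Y'}/|Y'|\in\mathbb R^n$ are linearly independent.

**Lemma 6.3.** *With high probability, the following holds for all $D\in[d]$. Among any $r$ independent pairs of parts taken from two $D$-simple partitions, some pair satisfies $\|\pi_{\lceil D/4\rceil}(\mathrm{cm}(Y)-\mathrm{cm}(Y'))\|>\nu^{-50r}$.*

*Proof.* We first encode a $D$-simple partition. Take a Euclidean minimum spanning tree of the vectors $Ac_i$. For each edge $ij$, keep the constant term and the first $D$ coefficients of $S(\cdot,c_i)-S(\cdot,c_j)$. Round them to relative precision $1/\nu$, and replace those of absolute value below $\lambda_1\nu^{-3n}$ by zero. Each rounded number has at most $\nu^2$ possible values. Summing along the tree from a root gives affine functions $\tilde S_i$. Together with the merging of the clusters, they form a *sketch*. There are at most $\nu^{5kD}$ sketches.

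No edge on the tree path from $i$ to $j$ is longer than $\|A(c_i-c_j)\|$. Hence, for $i$ and $j$ in different parts, $\tilde S_i-\tilde S_j$ approximates $S(\cdot,c_i)-S(\cdot,c_j)$ with error $\lesssim\|A(c_i-c_j)\|/\nu$, both in its gradient and on the ball of radius $n$.

Call a point *doubtful* if it lies within $\nu^{-1/2}$ of some hyperplane $\tilde S_i=\tilde S_j$. For a fixed sketch, this has probability $\lesssim\nu^{-1/2}$. The part of any other point is determined by the largest $\tilde S_i$.

Suppose that $r$ independent pairs violate the claim. Their $r\times n$ matrix has a nonzero $r\times r$ minor, whose absolute value is at least $n^{-2r}$. Call the corresponding $r$ points *pivots*. We take a union bound over both sketches, the names of the pairs, and the pivots with their parts. These are at most $\nu^{11kD}$ choices.

We also enumerate the other doubtful points and their parts. Weighted by the probability that these points are doubtful, this contributes a factor of $\sum_u(\mathrm{poly}\cdot\nu^{-1/2})^u\le2$.

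Now reveal all points except the pivots. This determines both partitions, and hence the matrix. Over the pivots, all $r$ differences are small in a given coordinate with probability at most $(n^2\nu^{-50r}/\sigma)^r\le\nu^{-49k}$. For all $\lceil D/4\rceil$ coordinates, the probability is at most $\nu^{-12kD}$. □

### 6.2 Iterations with Separated Components

A scale $s\in[\lambda_1\nu^{-2n-4},\lambda_1\nu]$ is *regular* if $D(\nu^{400r}s)\ge D(\nu^{-4}s)/2$.

**Lemma 6.4.** *With high probability, the following holds for every regular $s$ and any two consecutive iterations with drop at most $s$ each. Suppose that the centers at the start of the second iteration split into components such that $\|c_i-c_j\|_A^2$ is at most $4s$ within components and at least $\nu^{19}s$ between them. Then no point changes its component in the second iteration.*

*Proof.* Let $D=D(s)$, so that $\lambda_{\lceil D/2\rceil}\ge\nu^{400r}s$. Let $Y_a$ and $Y_a'$ be the points of component $a$ before and after the second iteration. Both partitions are $D$-simple, and $\|\mathrm{cm}(Y_a)-\mathrm{cm}(Y_a')\|_A^2=O(s)$.

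*Few components are involved.* Suppose that $\ell>0$ components gain or lose points. Consider a linear dependency with coefficients $t_a$ among the vectors of their pairs $(Y_a,Y_a')$. A point that moves from $a$ to $b$ forces $t_a/|Y_a|=t_b/|Y_b'|$. So the dependencies have dimension at most $\ell/2$, and at least $\ell/2$ of the pairs are independent. Lemma 6.3 yields $\ell<2r$.

Let $a$ and $b$ be the two components that exchange the most points, say $\mu$. At most $4r\mu$ points enter or leave $a$ or $b$. Choose centers $c$ in $a$ and $c'$ in $b$, and put $w=A(c-c')$. By Lemma 6.2, each of the $\mu$ points satisfies

$$|S(x,c)-S(x,c')|\lesssim\nu^{11}s.\tag{8}$$

We have $\|w\|\gtrsim\nu^{19}s$, while the part of $w$ beyond coordinate $D$ has norm $\lesssim s$. Lemma 6.1 thus gives $\mu<3D$. Hence $D'=\lceil\mu/6\rceil$ satisfies $\lambda_{D'}\ge\nu^{400r}s$.

*Approximate centers.* Let $F_a$ be the sum of the points entering $a$ minus the sum of those leaving it, and let $N_a=|Y_a'|-|Y_a|$. Then $\|F_a-N_ac\|_A\lesssim\sqrt s$. If $N_a=0$, this gives $\|\pi_{D'}F_a\|\lesssim\nu^{-200r}$, whereas Lemma 6.1 gives $\|\pi_{D'}F_a\|\ge\nu^{-25r}$. So $N_a\ne0$, and likewise $N_b\ne0$.

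The points $\hat c=F_a/N_a$ and $\hat c'=F_b/N_b$ have $A$-distance $\lesssim\sqrt s$ from $c$ and $c'$. In particular, they differ. Lemma 6.1, applied to $N_bF_a-N_aF_b$, shows that $\|\pi_{D'}(c-c')\|\gtrsim\nu^{-25r}$. Thus $\|w\|\gtrsim\lambda_{D'}\nu^{-25r}$. Beyond coordinate $D'$, the vectors $w$ and $A(\hat c-\hat c')$ differ by $\lesssim\sqrt{\lambda_{D'}s}\le\lambda_{D'}\nu^{-200r}$.

Put $\delta=\nu^{-100r}$. Then $w/\|w\|$ is within $\delta$ of the space $V$ spanned by $A(\hat c-\hat c')$ and the first $D'$ unit vectors. By (8), the $\mu$ points lie within $\delta$ of a hyperplane with normal $w$.

We take a union bound over $\mu$ and the at most $\nu^{r\mu}$ choices of the formal sums $F_a$ and $F_b$. The events below do not depend on $s$.

*Case $\mu\ge12$.* Choose $\mu-2$ orthonormal vectors in $\mathbb R^\mu$ that are orthogonal to the all-ones vector and to the signs of the $\mu$ points in $F_a$. The corresponding combinations $y_t$ of these points are independent Gaussians with covariance $\sigma^2I$. They are also independent of $F_a$ and $F_b$, and hence of $V$. Some vector $v$ in a $\delta$-net of the unit sphere of $V$ must satisfy $|y_t\cdot v|\lesssim\delta$ for all $t$. This has probability at most

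$$(3/\delta)^{D'+1}(\mathrm{poly}\cdot\delta)^{\mu-2}\le\nu^{-49r\mu}.$$

*Case $\mu<12$.* Let $x$ be one of the $\mu$ points. By (8),

$$|\langle2x-\hat c-\hat c',\hat c-\hat c'\rangle|\lesssim\nu^{11}s+\sqrt{\lambda_1s}\le\lambda_1\delta.\tag{9}$$

The second factor is a nonzero formal combination of data points. So is the first. Otherwise, every point entering or leaving $a$ or $b$ would move between $a$ and $b$, which implies $\hat c=\hat c'$. All nonzero coefficients are at least $n^{-2}$ in absolute value.

Fix all coordinates except the first ones. The inner product in (9), divided by $\lambda_1$, is then a quadratic polynomial in Gaussians with variance at least $\sigma^4n^{-8}$. By Carbery and Wright [5], every nonzero such polynomial $p$ satisfies $\Pr[|p|\le t\,(\mathrm Ep^2)^{1/2}]=O(\sqrt t)$. So (9) has probability $\lesssim\nu^{-50r}$. In both cases, the union bound succeeds. □

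### 6.3 Counting Scales

Let $s_t=\lambda_1\nu^{-t}$ for $t=-1,\dots,2n+4$. An index $t$ is *occupied* in an iteration if two centers at its start satisfy $\|c_i-c_j\|_A^2\in(\nu^{-2}s_t,\nu^{20}s_t]$. It is *marked* if the drop is at most $s_t$ and, in addition, $t$ is occupied or $s_t$ is not regular.

**Lemma 6.5.** *Every iteration has $O(r\log2d)$ marked indices.*

*Proof.* If $t\ge400r$ and $s_t$ is not regular, then $D(s_{t+4})>2D(s_{t-400r})\ge2$. This happens at most $\log_2d$ times in each residue class modulo $400r+4$. So $O(r\log 2d)$ scales are not regular.

Among the regular marked indices, discard the four largest. For the others, the drop is at most $\nu^{-4}s_t$. Classify them by $t\bmod25$ and by $\lfloor\log_2D(\nu^{-4}s_t)\rfloor$. It suffices to show that no class contains $r$ indices.

Suppose that one does. Let $s$ be its smallest scale, and let $D=D(\nu^{-4}s)$. Merge clusters along all pairs with $\|c_i-c_j\|_A^2\le\nu^{-3}s$. The partition after the iteration is then $D$-simple. The center of mass of each part has $A$-distance at most $(k+1)\sqrt{\nu^{-3}s}$ from each of its centers.

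Every index $t$ in the class thus gives two parts whose centers of mass have $A$-distance between $\frac12\nu^{-1}\sqrt{s_t}$ and $2\nu^{10}\sqrt{s_t}$. These ranges are separated by factors larger than $k$. By the triangle inequality, the pairs form a forest on the parts, so they are independent. Regularity gives $\lambda_{\lceil D/4\rceil}\ge\nu^{400r}s_t$. Hence all projected differences are at most $2\nu^{10-200r}$, which contradicts Lemma 6.3. □

**Theorem 6.6.** *Let $d,k\le n$ and $\sigma\in(0,1]$. For every positive definite $A$ and all $n$ points in $[0,1]^d$, with high probability after the perturbation,*

$$T\le(n/\sigma)^{O(\sqrt k\log2d)}.$$

*The hidden constant is absolute.*

*Proof.* A *$t$-interval* is a sequence of consecutive iterations with total drop at most $s_t$. Every stretch is a $(-1)$-interval. By (7), every $(2n+4)$-interval is empty.

We claim that, after deleting $O(n)$ iterations, every $t$-interval splits into $O(n)$ pieces such that each piece is a $t'$-interval for some $t'\ge t$ that is marked in all its iterations.

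This is trivial if $s=s_t$ is not regular. Otherwise, delete the first iteration. The following iterations form one piece for as long as $t$ is occupied. In the first iteration in which $t$ is not occupied, the centers split into components, with squared $A$-distances at most $\nu^{-2}s$ within components and more than $\nu^{20}s$ between them. Let $Y_a$ be the points of component $a$, and let

$$\Psi=\sum_a\sum_{i\in a}|\mathcal C_i|\,\|c_i-\mathrm{cm}(Y_a)\|_A^2.$$

Initially, $\Psi\le s$. While no point changes its component, $\Psi$ increases by exactly the drop, so $\Psi\le2s$. Then the hypothesis of Lemma 6.4 holds. By induction, no point changes its component in the rest of the interval.

In each remaining iteration, some component contains two centers, because a point is reassigned. The largest squared $A$-distance within a component lies in $[\Psi/n,2\Psi]$. By (7), we have $\Psi>s_{2n+4}$. Label the iteration with the largest $t'\ge t$ such that $\Psi\le s_{t'}$ at its start, or with $t'=t$ if $\Psi>s$. Then $t'$ is occupied. Since $\Psi$ increases, the iterations with a given label are consecutive. After deleting the last of them, they form a $t'$-interval. This proves the claim.

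Next, cut each piece whenever its accumulated drop exceeds $s_{t'+1}$, and delete the iteration in which this happens. Altogether, we have deleted at most $\nu^2$ iterations and obtained at most $\nu^2$ intervals. Each is a $(t'+1)$-interval for some $t'\ge t$ that is marked throughout it.

Apply this splitting recursively. Along every branch, the indices $t'$ increase strictly, and all of them are marked for any iteration that survives. By Lemma 6.5, the depth is $O(r\log2d)$. Every stretch therefore has length at most $\nu^{O(r\log2d)}$. □

## 7 Concluding Remarks

We have shown that the linear dependence on the condition number in the bound of Manthey and Röglin is optimal. Among bounds that hold for all Mahalanobis distances and do not involve the matrix, the exponent $\sqrt k$ is achievable with high probability and necessary, both up to logarithmic factors.

A factor of $O(\log^{3/2}n)$ remains between our two exponents, and we do not know whether Theorem 6.6 also holds in expectation. Our lower bounds use initial centers that encode solutions of subset-sum problems. They do not show that random seeding or k-means++ is slow. It would be interesting to know whether the running-time is polynomial, independently of $\kappa$, when the initial centers are fixed before the perturbation.
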